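# Lower bounds for query learning of thick simple deterministic grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Known learners of simple deterministic languages are polynomial in the grammar size $n$ and in a bound $\ell$ on the thickness and the lengths of examples. We show that a polynomial dependence on $\ell$ is necessary even when only queries and examples are counted. First, exact learning with context-free hypotheses needs $2^{\Omega(n)}$ queries or hypotheses of size $2^{\Omega(n)}$, even with a representative sample. Second, if $\mathrm{NC}^1$ contains pseudorandom functions, no polynomial time probabilistic learner can do with $\mathrm{poly}(n)\ell^{1-\gamma}$ membership queries for a fixed $\gamma>0$, even on distributions satisfying the condition of Tajima and Kikui. Third, under a pseudorandomness assumption on local generators, there are simple deterministic languages whose uniformly drawn words look like noise to every polynomial time algorithm using at most $\ell^{1/14}$ examples and membership queries.

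**Keywords:** Learning via query, Example distribution, Simple deterministic language, Thickness, Lower bound

## 1. Introduction

Simple deterministic languages can be learned from membership queries and equivalence queries with context-free hypotheses (Ishizaka, 1990). They can also be learned from membership queries and a representative sample (Tajima et al., 2004). Tajima and Kikui (2014) proposed a learner that uses random examples in which every nonterminal is frequent, and asked for weaker conditions on the distribution.

All these algorithms pay polynomially for the lengths of the words they handle. These lengths are governed by the *thickness*, which can be exponential in the number $n$ of nonterminals. Tajima and Kikui single out this parameter as important for learning. We ask whether it is a real obstacle.

A learner that writes long words letter by letter is necessarily slow (de la Higuera, 1997). But this says nothing about the number of queries, and long words can be compressed. Three facts suggest that the dependence might disappear.

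- Finite automata are learnable with a number of queries logarithmic in the counterexample length (Rivest and Schapire, 1993).
- Equivalence of simple deterministic grammars is decidable in polynomial time whatever the thickness (Hirshfeld et al., 1996).
- Over a fixed alphabet there are only $2^{O(n\log n)}$ targets. So $O(n\log n)$ equivalence queries suffice if time and hypotheses are unrestricted (Littlestone, 1988).

We show that the dependence does not disappear. Let $\ell$ bound the thickness and the lengths of examples.

1. With context-free hypotheses, exact learning needs exponentially many queries or exponentially large hypotheses, measured in $n$. Learners running in time polynomial in $n$ and $\ell$ need a number of queries almost linear in $\ell$. This is unconditional and allows a representative sample (Section 4).
2. If $\mathrm{NC}^1$ contains pseudorandom functions, the almost linear bound holds for membership queries alone and for all efficiently evaluable hypotheses. It holds on distributions satisfying the condition of Tajima and Kikui (Section 5).
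3. Under an assumption on local pseudorandom generators, a bound with exponent $1/14$, counting examples and queries, holds even when the positive examples are generated by choosing rules with fair coins (Section 6).

The three proofs use one device. A grammar adds up secret numbers on its stack and demands the sum as the length of a final run of zeros. Examples carry the right sum, but a learner that modifies an example cannot find the new one. To our knowledge these lower bounds are new. They do not contradict the algorithms above.

Several ingredients are borrowed. Angluin and Kharitonov (1995) made membership queries useless by authenticating examples. Their constructions for automata and grammars rely on nondeterminism or intersection, which are not available here. Repeating the input of a finite automaton is due to Pitt and Warmuth (1990); see also Kearns and Valiant (1994). Uninformative counterexamples go back to Angluin (1990). Daniely and Vardi (2021) used local generators to prove hardness for finite automata on the uniform distribution, without membership queries.

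## 2. Preliminaries

A context-free grammar (CFG) is written $G=(N,\Sigma,P,S)$. Its *size* is the total number of symbols on both sides of its rules. It is a *simple deterministic grammar* (SDG) if every rule has the form $A\to a\beta$ with $a\in\Sigma$, $\beta\in N^*$ and $|\beta|\le2$, and each pair $(A,a)$ has at most one rule. Every nonterminal of our targets occurs in some derivation of a word.

The *thickness* of $G$ is the maximum, over $A\in N$, of the length of a shortest word derived from $A$. A *representative sample* (RS) is a finite subset of $L(G)$ whose derivations use all rules. We write $|y|_1$ for the number of ones in $y$. Logarithms have base 2.

The queries on a target language $L$ are as follows.

$\mathit{MEMBER}(w)$
**Input:** a word $w$.
**Output:** 1 if $w\in L$, and 0 otherwise.

$\mathit{EQUIV}(G_h)$
**Input:** a CFG $G_h$, not necessarily an SDG.
**Output:** yes if $L(G_h)=L$, and otherwise a word in their symmetric difference.

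A *random example* is a word drawn from a distribution $D$, together with its label. The *error* of a hypothesis is the $D$-probability of a wrong label. For a rule or symbol $X$, let $Pr(X)$ be the probability that the drawn word is in $L$ and its derivation uses $X$. The condition of Tajima and Kikui is that, for a small fixed $\rho>0$,

$$Pr(A)>Pr(B_1)Pr(B_2)+\rho\qquad(A\in N,\ B_1,B_2\in N\cup\Sigma).\tag{1}$$

Learners may be randomized. They receive a bound $n$ on $|N|$ and a bound $\ell$ on the thickness and the lengths of examples. All our targets are finite languages whose words have length at most $\ell$, so their thickness is at most $\ell$ too. Alphabets have at most five letters.

A learner is *efficient* if it runs in time polynomial in $n$ and $\ell$, and its hypothesis can be evaluated within such time, without an oracle, on words of length at most $\ell$. When we simulate a learner with answers that may be wrong, we stop it as soon as it exceeds its resource bounds.

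**Theorem 1 (Barrington, 1989)** *Let $F:\{0,1\}^k\to\{0,1\}$ have a circuit of depth $d$ with binary AND and OR gates and negations. There is a sequence of at most $4^d$ instructions, each selecting a permutation of $\mathbb Z_5$ according to one input bit, whose product on input $x$ is $j\mapsto j+F(x)$.*

## 3. Simple deterministic grammars with a hidden checksum

**Definition 2** *A* layered automaton *is a partial deterministic automaton over an alphabet containing 0 and 1, with layers $Q_0=\{q_0\},Q_1,\dots,Q_m=\{q_f\}$. Each transition goes to the next layer and has a nonnegative integer weight. Every state lies on a path from $q_0$ to $q_f$. For an accepted word $y$, let $f(y)$ be the total weight of its path. Put $\langle y,t\rangle=y10^t$. The* checksum language *of the automaton is*

$$\{\langle y,f(y)\rangle\mid y\text{ is accepted}\}.$$

**Lemma 3** *The checksum language has an SDG with one nonterminal for each state and at most $2\log t+1$ further nonterminals for each distinct positive weight $t$.*

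**Proof** The rules

$$Z_1\to0,\qquad Z_{2j}\to0Z_{2j-1},\qquad Z_{2j+1}\to0Z_jZ_j\qquad(j\ge1)$$

make $Z_t$ generate exactly $0^t$. Two steps at least halve the index, so $Z_t$ needs at most $2\log t+1$ nonterminals. We call these nonterminals *counters*.

For a transition from $q$ to $q'$ with letter $a$ and weight $t$, add $A_q\to aA_{q'}Z_t$, omitting $Z_t$ if $t=0$. Add $A_{q_f}\to1$ and take $A_{q_0}$ as the start symbol. This is an SDG. A leftmost derivation writes an accepted word $y$, then 1, and then expands counters whose indices sum to $f(y)$. ■

For weights $w_1,\dots,w_{kr}$ and $y\in\{0,1\}^{kr}$, let $w(y)=\sum_i y_iw_i$. Call $y$ *regular* if $y=x^r$ for some $x\in\{0,1\}^k$, and *irregular* otherwise. A random choice of weights is *$R$-hiding* if

- for regular $y$, the number $w(y)$ does not depend on the choice, and
- for irregular $y$ and every integer $t$, the probability that $w(y)=t$ is at most $1/R$.

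**Lemma 4**

*(i) For all $k,R\ge1$ and $r\ge2$, there are $R$-hiding weights in $\{1,\dots,2R-1\}$ with $w(x^r)=rR|x|_1$.*

*(ii) For $r=2$ and $R=2^k$, there are $R$-hiding weights in $\{1,\dots,4^k\}$ that together need at most $8k+2$ counters.*

**Proof** (i) Index positions by $(p,i)$, where $p\le r$ is the copy and $i\le k$ is the position in it. Choose $s_{p,i}$ independently and uniformly from $\{0,\dots,R-1\}$ for $1\le p<r$. Put $s_{0,i}=s_{r,i}=0$ and $w_{p,i}=R+s_{p,i}-s_{p-1,i}$. Then

$$w(y)=R|y|_1+\sum_{p=1}^{r-1}\sum_{i=1}^k s_{p,i}(y_{p,i}-y_{p+1,i}).$$

The double sum vanishes for regular $y$. Otherwise some $s_{p,i}$ has coefficient $\pm1$. After the other variables are fixed, at most one of its values gives $w(y)=t$.

(ii) Choose $s$ uniformly from $\{1,\dots,R\}$. For $1\le i\le k$, put $w_i=2^is-1$ and $w_{k+i}=2^i(R+1-s)-1$. With $[x]=\sum_i2^ix_i$, we have

$$w(xx')=s([x]-[x'])+(R+1)[x']-|xx'|_1.$$

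This is constant in $s$ if $x=x'$, and injective in $s$ otherwise. Within each half $w_{i+1}=2w_i+1$, so the counters for $w_k$ and $w_{2k}$ include all the others. Each of these two weights needs at most $4k+1$ counters. ■

## 4. Learning via membership queries, counterexamples and a representative sample

The teacher will avoid showing any irregular member of the target. The next lemma makes this possible. It adapts the standard lower bound for the copy language (see Filmus, 2011). Put $\sigma_k=2^{k/2}/(4k^2)$.

**Lemma 5** *Let $k\ge2$. For each $x\in\{0,1\}^k$, let $v_x$ be a word of length at most $\ell/2$ beginning with $xx$. If a CFG of size less than $\sigma_k$ generates every $v_x$, then it generates a word of length at most $\ell$ beginning with $xx'$, for some distinct $x,x'\in\{0,1\}^k$.*

**Proof** Split the rules so that each right side has at most two symbols. The resulting grammar has fewer than $\sigma_k$ nonterminals.

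Fix a derivation tree of $v_x$ and mark its first $2k$ terminal leaves. Descend from the root, always to a child with the most marked leaves, until at most $k$ remain. More than $k/2$ remain, so we stop at a nonterminal $A$. Its marked leaves form an interval $I\subseteq\{1,\dots,2k\}$ with $k/2<|I|\le k$.

There are fewer than $4k^2\sigma_k=2^{k/2}$ pairs $(A,I)$. Hence more than $2^{k/2}$ words $x$ share one pair. The positions in $I$ are distinct modulo $k$, so only $2^{k-|I|}<2^{k/2}$ words can agree on $I$. Thus two words $v_x,v_{\tilde x}$ with the same pair differ at some $p\in I$.

Substitute the subtree of $v_{\tilde x}$ for that of $v_x$. The result is generated by the grammar and has length at most $\ell$. Its first $2k$ letters agree with $\tilde x\tilde x$ on $I$ and with $xx$ elsewhere. The position corresponding to $p$ in the other half lies outside $I$, so the two halves differ. ■

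**Theorem 6** *Let $k\ge2$, and take either of the following sets of parameters:*

*(i) any $R\ge1$, with $n=O(k\log 2R)$ and $\ell=14kR$;*

*(ii) $R=2^k$, with $n=10k+3$ and $\ell=2^{O(k)}$.*

*For every learner and every $q$, there are a target SDG over $\{0,1\}$ within these bounds, an RS of two words, and a correct teacher with the following property. Stop the learner when it attempts query number $q+1$ or writes a CFG of size at least $\sigma_k$. With probability at least $1-(q+1)/R$, this run outputs no correct CFG and receives only counterexamples of length at most $\ell$.*

**Proof** Take the automaton with one state in each of the layers $0,\dots,2k$ that accepts all of $\{0,1\}^{2k}$. At step $i$, the letter 0 has weight 0 and the letter 1 has weight $w_i$. Choose the weights by the corresponding part of Lemma 4, with $r=2$. Let $L$ be the checksum language.

Lemmas 3 and 4 give the bounds on $n$. Every word has length at most $\ell/2$; in case (i) this follows from $2k+1+4kR\le7kR$.

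Put $v_x=\langle xx,w(xx)\rangle$ and $V=\{v_x\mid x\in\{0,1\}^k\}$. This subset of $L$ does not depend on the weights. The words $v_{0^k}$ and $v_{1^k}$ use every transition, and hence every counter, so they form an RS. Consider the answers of Algorithm 1.

---

**Algorithm 1:** answers that ignore the weights

```
on MEMBER(z):
    return 1 if z is in V, and 0 otherwise;
on EQUIV(G_h):
    if V is not contained in L(G_h) then
        return the first word of V - L(G_h);
    else
        return the first word z given by Lemma 5;
```

---

Run the learner with these answers, stop it as in the statement, and treat its final output as one more equivalence query. This run is independent of the weights.

An answer is wrong only if its word $z$ is in $L-V$. Each fixed $z$ has probability at most $1/R$ of being in $L-V$. So all answers are correct with probability at least $1-(q+1)/R$. On this event every hypothesis has a counterexample of length at most $\ell$.

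By averaging, some choice of weights attains this probability over the learner's coins. Take it as the target. The teacher gives the answer of Algorithm 1 whenever that answer is correct, and any correct answer otherwise. ■

**Corollary 7** *Consider learners that identify every SDG with probability at least $1/2$, using an RS, membership queries and equivalence queries with CFG hypotheses.*

*(a) Every such learner needs $2^{\Omega(n)}$ queries or a hypothesis of size $2^{\Omega(n)}$.*

*(b) For every polynomial $p$ and $\gamma>0$, no efficient such learner always uses at most $p(n)\ell^{1-\gamma}$ queries.*

**Proof** For (a), use case (ii) with $q=R/4-1$. For (b), use case (i) with $R=k^c$, where $c$ is a constant. For large $k$ we can take $n=k^2$. If $c$ is large enough, then $p(k^2)(14k^{c+1})^{1-\gamma}=o(R)$. An efficient learner writes only hypotheses of size polynomial in $k$, which is eventually below $\sigma_k$. ■

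Ishizaka's algorithm takes time $2^{O(n)}$ when counterexamples have length $2^{O(n)}$. In that range, (a) is optimal up to the constant in the exponent.

## 5. An example distribution in which every rule is frequent

We now allow every efficiently evaluable hypothesis and any polynomial number of random examples.

**Assumption 8** *There is a family of functions $F_K:\{0,1\}^k\to\{0,1\}$, computed by circuits of fan-in two and depth $O(\log k)$, with the following property. No probabilistic polynomial time algorithm distinguishes an oracle for $F_K$, with a random key $K$, from an oracle for a random function with non-negligible advantage.*

Such families follow from the decisional Diffie–Hellman assumption or from the hardness of factoring Blum integers (Naor and Reingold, 2004).

**Theorem 9** *Suppose Assumption 8. Let $p$ be a polynomial and $\gamma>0$. No efficient learner using random examples and at most $p(n)\ell^{1-\gamma}$ membership queries achieves error at most $1/20$ with probability at least $1/2$ for all SDGs. This holds even if the distribution satisfies (1) for every $0<\rho<1/100$ and gives every rule probability at least $1/100$.*

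**Proof** *The target.* Apply Theorem 1 to $F_K$. By inserting identity instructions, make the program read the bits of $x^r$ from left to right. Here $r\ge2$ is polynomial in $k$ and independent of $K$.

Build a layered automaton over $\{0,\dots,4\}$ with $m=kr+2$ steps, whose inner layers are copies of $\mathbb Z_5$. The first letter $j$ leads to state $j$. The next $kr$ letters are bits, which select the permutations of the program. The last letter must equal the current state.

Give the letter 1 at the $i$-th of the $kr$ middle steps the weight $w_i$ of Lemma 4(i). All other weights are 0. Take $R=k^c$, and let $L$ be the checksum language. Put

$$v(j,x,b)=\langle\, j\,x^r\,(j+b\bmod5),\ rR|x|_1\,\rangle .$$

The members of $L$ with a regular middle part are exactly the words $v(j,x,F_K(x))$.

We can take $\ell=4mR$ and $n=O(m\log2R)$. For large $k$, this $n$ is below a polynomial in $k$ that does not depend on $c$. So we can fix $c$ such that $p(n)\ell^{1-\gamma}\le R/4$ for all large $k$.

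*The distribution.* With probability $4/5$, draw the empty word. Otherwise draw $v(j,x,b)$ with uniform $j\in\mathbb Z_5$, $x\in\{0,1\}^k$ and $b\in\{0,1\}$.

An example is positive with probability $1/10$, and given this, $j$ and $x$ remain uniform and independent. The middle steps are permutations, so the state in each inner layer is uniform and independent of $x$. Hence a positive example uses each state with probability at least $1/5$ and each transition with probability at least $1/10$. It uses each counter with probability at least $1/2$, because it expands $Z_{w_i}$ whenever the $i$-th middle bit is 1.

Therefore $Pr(A)\ge1/50$ for every nonterminal, and every rule has probability at least $1/100$. Since $Pr(B_1)Pr(B_2)\le1/100$, condition (1) holds.

*The reduction.* Suppose that the learner exists. Given an oracle $g:\{0,1\}^k\to\{0,1\}$, simulate it on the above distribution. Label a word positive exactly when it has the form $v(j,x,g(x))$, and answer membership queries in the same way. This takes polynomial time and uses neither the key nor the weights.

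Test the resulting hypothesis on $k$ fresh words $v(j,x,b)$ with uniform $j,x,b$. Accept if it disagrees with these labels on at most $3k/8$ of them.

Let $g=F_K$. A simulated answer is wrong only if the query is a member of $L$ with an irregular middle part. The simulated run is independent of the weights. So it equals the true run with probability at least $1-(R/4)/R=3/4$. With probability at least $1/4$, therefore, its hypothesis has error at most $1/20$. Such a hypothesis has error at most $1/4$ on the test distribution. By Hoeffding's inequality, we accept with probability at least $1/4-o(1)$.

Let $g$ be a random function. With probability $1-o(1)$, the test inputs $x$ are distinct and were not used in the simulation. The test errors are then independent fair bits, so we accept with probability $o(1)$. This contradicts Assumption 8. ■

Replacing equivalence queries by random examples (Angluin, 1987) adds no membership queries. Thus the bound also applies to efficient exact learners with arbitrary efficiently evaluable hypotheses.

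## 6. The distribution generated by the grammar

The examples in Section 5 avoid most of the language, and this keeps the weights secret. We now draw positive examples uniformly from the whole language. The weights must then be hidden computationally.

Let $\kappa$ range over powers of two. Let $\Phi:\{0,1\}^d\to\{0,1\}$ be a predicate. A *key* $z$ consists of $d$ independent uniform strings $z^1,\dots,z^d$ of $\kappa$ bits. For $e\in\{1,\dots,\kappa\}^d$, put

$$g_z(e)=\Phi(z^1_{e_1},\dots,z^d_{e_d}).$$

**Assumption 10** *For every constant $c$ there are $d$ and $\Phi$ with the following property. Take a random key $z$ and $\kappa^c$ independent uniform tuples $e$. For all large $\kappa$, each probabilistic polynomial time algorithm has advantage at most $\kappa^{-c}$ in distinguishing the pairs $(e,g_z(e))$ from the same tuples with independent fair labels.*

This is the pseudorandomness conjecture for the generator of Goldreich (2000), in its $d$-partite form and with inverse polynomial advantage. See Applebaum and Raykov (2016) for candidate predicates. Daniely and Vardi (2021) use a version with constant advantage.

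Fix an integer $c\ge2$, and take $d$ and $\Phi$ from Assumption 10 for the constant $6c$. Define $T,H,R,J$ by

$$T=\kappa^c,\qquad2^H=T^3,\qquad R=T^6,\qquad2^J=T^{13}.$$

A word $y\in\{0,1\}^m$ consists of $H$ consecutive groups. Group $t$ contains one bit $h_t$ followed by binary encodings of $J$ tuples $e_{t,0},\dots,e_{t,J-1}$. Thus $m=H(1+Jd\log\kappa)=O(\log^3\kappa)$. Call $h_1\cdots h_H$ the *header* of $y$. We take $\kappa$ large enough that $m+1\le T$, and hence $HJ\le T$.

Choose independent keys $z(t,j,b)$ for all $t,j$ and $b\in\{0,1\}$. Choose $s_0,\dots,s_m$ independently and uniformly from $\{0,\dots,R-1\}$. Define

$$\mu(y)=s_0+\sum_{i=1}^m s_iy_i,\qquad f(y)=\mu(y)+\sum_{t=1}^H\sum_{j=0}^{J-1}2^j\,g_{z(t,j,h_t)}(e_{t,j}),$$

$$L=\{\langle y,f(y)\rangle\mid y\in\{0,1\}^m\}.$$

Hiding a hash value under a random pad is the idea of Wegman and Carter (1981). Selecting one of two keys for each header bit is a standard partitioning device; compare Dodis et al. (2012). Here both are arranged so that a grammar can evaluate them in one pass.

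**Lemma 11** *For large $\kappa$, the language $L$ has an SDG with at most $n=\kappa^2$ nonterminals, and its words have length at most $\ell=T^{14}$. Choosing uniformly among the rules of each nonterminal generates the uniform distribution on $L$.*

**Proof** A layered automaton knows $t$ and $j$ from its layer. Its state stores $h_t$, the key bits already looked up for the current tuple, and the part of the current index read so far. This takes $O(\kappa)$ states for each pair $(t,j)$, and $O(\kappa\log^2\kappa)$ in all.

Step $i$ has weight $s_iy_i$. The first step also adds $s_0$, and the last step of each tuple also adds that tuple's term of $f$. There are at most four distinct weights in a layer, each with $O(\log\kappa)$ bits. Lemma 3 gives the bound on $n$.

Every word has length at most $m+1+(m+1)R+H2^J\le T^{14}$. Each non-final state has one rule for 0 and one for 1, and every other nonterminal has a single rule. So uniform rule choices make $y$ uniform. ■

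A *noise word* is $\langle y,u\rangle$, where $y$ is uniform and $u$ is, independently, a sum of $H$ independent uniform elements of $\{0,\dots,2^J-1\}$. Its distribution does not depend on the keys or on $s$. We compare two experiments.

- In the *real* experiment, $L$ is chosen as above. An algorithm receives $T$ independent uniform words of $L$ and asks at most $T$ membership queries on $L$.
- In the *ideal* experiment, it receives $T$ independent noise words. Its queries are answered by *lookup*: the answer is 1 exactly for the received words.

**Theorem 12** *Suppose Assumption 10. For large $\kappa$, each probabilistic polynomial time algorithm distinguishes the real and the ideal experiment with advantage at most $5/T$.*

**Proof** We use two facts.

(A) Let $U$ be uniform on $\{0,\dots,2^J-1\}$, and let $a$ be an integer with $0\le a\le(m+1)R$. The statistical distance between $U$ and $U+a$ is at most $(m+1)R/2^J\le T^{-6}$.

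(B) Suppose that an experiment uses some key only to produce the examples, and otherwise runs in polynomial time. Replace all values of $g$ under that key by independent fair bits. This changes the probability of acceptance by at most $T^{-6}$. Indeed, the key is evaluated on at most $T$ independent uniform tuples, so Assumption 10 applies. For several keys these bounds add, by the usual hybrid argument.

Consider an intermediate experiment with real examples and lookup answers. Call a query a *forgery* if it is in $L$ but is not an example. Let $\pi$ be the probability of a forgery in this experiment. The real and the intermediate experiment agree until the first forgery, so they differ by at most $\pi$. We show that $\pi\le4/T$.

Choose $\beta\in\{0,1\}^H$ and $\iota\in\{1,\dots,T\}$ uniformly, independently of everything else. Let $E$ be the event that

- the examples have distinct headers, and
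- query number $\iota$ is $\langle y',f(y')\rangle$, where $y'$ has header $\beta$ and is not the first component of an example.

Two example headers coincide with probability at most $T^2/2^H=1/T$. Hence

$$\Pr[E]\ge\frac{\pi-1/T}{T2^H}=\frac{\pi-1/T}{T^4}.\tag{2}$$

Given the examples, $E$ can be tested using only $s$ and the keys $z(t,j,\beta_t)$. By (B), we may replace the values under the other $HJ$ keys by independent fair bits. This changes $\Pr[E]$ by at most $HJT^{-6}\le T^{-5}$.

Now consider an example whose header differs from $\beta$, say in bit $t$. Group $t$ contributes to its checksum an independent uniform element of $\{0,\dots,2^J-1\}$. Delete the term $\mu(y)$ from the checksum of every such example. By (A), applied for each fixed $s$, this changes $\Pr[E]$ by at most $T^{-5}$.

In the resulting experiment, fix all random choices except $s$. We may suppose that the headers are distinct.

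If no example has header $\beta$, then query $\iota$ is independent of $s$. The event $E$ prescribes one value of $\mu(y')$, which has probability at most $1/R$ because of $s_0$.

Otherwise exactly one example, with first component $y$, has header $\beta$. Query $\iota$ then depends on $s$ only through $\mu(y)$, which takes at most $(m+1)R$ values. For each value $a$, the event $E$ is either impossible or prescribes $\mu(y')=a'$, where $y'\ne y$ and $a'$ are determined by $a$. Moreover,

$$\Pr[\mu(y)=a,\ \mu(y')=a']\le R^{-2}.$$

To see this, choose $i$ with $y_i\ne y'_i$ and fix all components of $s$ except $s_0$ and $s_i$. The difference of the two equations determines $s_i$, and either equation then determines $s_0$.

In both cases $E$ has probability at most $(m+1)/R\le T^{-5}$. So in the intermediate experiment $\Pr[E]\le3T^{-5}$, and (2) gives $\pi\le4/T$.

Finally, return to the intermediate experiment. Replace the values under all $2HJ$ keys by fair bits, using (B). Then delete $\mu(y)$ from every example, using (A). This yields the ideal experiment at a cost of at most $3T^{-5}$. The total advantage is at most $4/T+3T^{-5}\le5/T$. ■

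Let $D_L$ draw a uniform word of $L$ with probability $1/2$, and a noise word otherwise.

**Corollary 13** *Suppose Assumption 10. Let $p$ be a polynomial and $\gamma<1/14$. No efficient learner using at most $p(n)\ell^\gamma$ random examples and membership queries achieves error at most $1/4$ on $D_L$, with probability at least $1/2$, for all languages $L$ of this section.*

**Proof** Choose $c$ so that $p(\kappa^2)T^{14\gamma}\le T/2$ for large $\kappa$. We turn the learner into a distinguisher.

To produce an example, toss a coin. On heads, give the next unused word among the first $T/2$ received words, with label 1. On tails, give a fresh noise word with label 0. Forward all membership queries.

Evaluate the hypothesis on the last $\kappa$ received words and on $\kappa$ fresh noise words. Accept if it accepts at least $\kappa/4$ more words of the first group than of the second.

In the real experiment, a noise word is in $L$ with probability at most $2^{-J}$. So the simulation is correct with probability $1-o(1)$. If a hypothesis has error at most $1/4$, its acceptance probability on $L$ exceeds that on noise by at least $1/2-2^{-J}$. By Hoeffding's inequality, we accept with probability at least $1/2-o(1)$.

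In the ideal experiment, compare the run with one whose lookups ignore the last $\kappa$ words. The runs differ with probability at most $T^2/2^m=o(1)$. In the second run, both test groups are noise words independent of the hypothesis. So we accept with probability $o(1)$, contradicting Theorem 12. ■

Compression does not avoid these bounds. A *straight-line program* is an acyclic CFG with one rule for each nonterminal, and so it describes a single word.

**Corollary 14** *Under either Assumption 8 or Assumption 10, SDGs are not learnable from random examples and membership queries in time polynomial in $n$ and the encoded size of the examples, when words are exchanged as straight-line programs and hypotheses are evaluable in polynomial time. This holds already for the distributions, error and confidence of Theorem 9 or Corollary 13, respectively.*

**Proof** Every nonempty example is $\langle y,t\rangle$ with $|y|\le n$ and $t\le\ell$. It has a straight-line program of size $O(n+\log\ell)$, which we can compute and pass to the supposed learner. We expand its queries if their length is at most $\ell$, and answer 0 otherwise. This gives an efficient learner for the targets used above, with $\mathrm{poly}(n,\log\ell)$ examples and queries. The proofs of Theorem 9 and Corollary 13 exclude such a learner. ■

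## 7. Conclusion

Thickness can be eliminated from equivalence testing for simple deterministic grammars, but not from query learning. We proved this unconditionally for exact learning with context-free hypotheses. Under the stated cryptographic assumptions, it remains true for arbitrary efficient hypotheses, both when every rule is frequent and when the grammar itself generates the positive examples.

Three questions remain. We have no upper bound of $\mathrm{poly}(n)\,\ell$ queries to match Sections 4 and 5. We do not know the best exponent for uniform positive examples. Finally, our targets reveal their checksums to a query that completes a given prefix, so the results do not cover such queries.
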